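\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Finite Time Equilibria of the Bandwagon Bias Model:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

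\begin{abstract}
De Pasquale and Valcher studied an opinion dynamics model in which each agent weighs the opinions of the others by the signs of their mutual appraisals, and these signs record whether their opinions agree. Their main theorem gives four equivalent conditions for the model to reach, in finite time, an equilibrium whose appraisal network is complete and structurally balanced. In this paper we prove that theorem by computing one inner product and expanding one sum of squares. The proof is self-contained and has no case distinctions. It requires only that the initial opinion matrix be nonzero, whereas the original statement excludes zero rows and zero columns. The same sum of squares shows that, when the four conditions fail, the opinions tend to zero exponentially fast.
\end{abstract}

\begin{keyword}
Opinion dynamics, homophily, structural balance, finite time convergence.
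\end{keyword}

\end{frontmatter}

\section{Introduction}

A group of individuals linked by friendly and hostile ties is structurally balanced when it splits into at most two factions, with friendship inside each faction and hostility across them. The notion goes back to Heider \cite{Heider} and to Cartwright and Harary \cite{CH}. Its role in opinion dynamics was brought out by Altafini \cite{Altafini}: on a fixed connected signed network, balance is what separates polarization from the decay of all opinions to zero.

More recent works let the network itself evolve. In the homophily model of Mei et al.\ \cite{Mei}, two agents appraise each other according to how far they agree about the members of the group. Liu et al.\ \cite{Liu} base the appraisals on the agents' opinions about several topics, and feed the appraisals back into the opinion update. De Pasquale and Valcher \cite{DV} retain only the signs of the appraisals, and interpret the resulting system as a model of bandwagon bias. Disar\`o and Valcher \cite{Disaro} later combined the same sign rule with stubborn agents. Updates weighted by signs of inner products also appear, for opinions on the unit sphere, in the work of Gaitonde et al.\ \cite{GKT}.

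The main theorem of De Pasquale and Valcher \cite[Theorem 15]{DV} characterizes the trajectories that reach an equilibrium in finite time.\footnote{Statement numbers refer to the arXiv versions of the cited papers.} Its proof, the only one we are aware of, rests on four auxiliary results. The longest, Lemma 3, shows that no row of the opinion matrix can become zero. It argues by contradiction, distinguishes two cases, and factors the opinion matrix in block form after a permutation. Lemma 17 identifies the appraisal matrices with the largest possible eigenvalue, by examining an eigenvector entry of maximal modulus. Propositions 6 and 12 then describe the equilibria and how they are reached.

We replace this chain by two calculations. The first one, which is the main simplification, is the inner product between an agent's opinion vectors at two consecutive times. It is a sum of absolute values, and so a nonzero opinion vector cannot become zero. The second one is the squared distance between an appraisal matrix and the rank-one matrix built from an eigenvector. The four conditions then follow from one another in a single cycle. We assume only that the initial opinion matrix is nonzero. As in the proof given in \cite{DV}, the appraisal matrices involved are those generated by the model, at times $t\ge1$ (see Remark \ref{rem:strength}).

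The second calculation is standard linear algebra, and we claim no novelty for it: it is an equality case of the bound of the spectral radius by the Frobenius norm \cite{HJ}. For related equality statements on signed graphs, see \cite{Stanic}. A single-topic relative of the first calculation, namely $\sgn(\by)^\top\by>0$ for $\by\neq\mathbf{0}$, is used in \cite[Lemma 6]{Disaro}.

Section \ref{sec:model} recalls the model and contains the first calculation. Section \ref{sec:finite} contains the second one and the proof of the theorem. Section \ref{sec:long}, on which that proof does not depend, treats the trajectories that never reach an equilibrium. Section \ref{sec:conclusion} draws the conclusions.

\medskip
\noindent{\bf Notation.} We write $[1,N]$ for $\{1,\dots,N\}$, $\one_N$ for the all-ones vector and $I_N$ for the identity matrix. The function $\sgn$ acts on matrices entrywise, with $\sgn(0)=0$. The spectrum and the spectral radius of $\bM$ are $\sigma(\bM)$ and $\rho(\bM)$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the Frobenius norm of a matrix.

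\section{The model: equilibrium points and persistence of opinions}\label{sec:model}

Consider $N\ge1$ agents and $m\ge1$ topics. The $i$-th row of the \emph{opinion matrix} $\bY(t)\in\R^{N\times m}$, denoted by $\by_i(t)^\top$, lists the opinions of agent $i$ at time $t$. The \emph{appraisal matrix} $\bX(t)\in\{-1,0,1\}^{N\times N}$ lists the signs of the ties between the agents. Starting from $\bY(0)$, the model of \cite{DV} evolves for $t\ge0$ according to
\begin{align}
\bX(t+1)&=\sgn\big(\bY(t)\bY(t)^\top\big),\label{eq:X}\\
\bY(t+1)&=\frac1N\,\bX(t+1)\bY(t).\label{eq:Y}
\end{align}

\begin{definition}[Equilibrium]
A pair $(\bX^*,\bY^*)$ is an \emph{equilibrium} if $\bX^*=\sgn(\bY^*(\bY^*)^\top)$ and $\bY^*=\frac1N\bX^*\bY^*$. The model \emph{reaches it in finite time} if $(\bX(t),\bY(t))=(\bX^*,\bY^*)$ for all sufficiently large $t$.
\end{definition}

An appraisal matrix of the form $\bp\bp^\top$, with $\bp\in\{-1,1\}^N$, describes a complete and structurally balanced network, whose factions are given by the signs in $\bp$.

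We first show that an agent who has an opinion never loses it in finite time.

\begin{lemma}[Persistence of opinions]\label{lem:persist}
If $\by_i(t)\ne\mathbf{0}$, then $\by_i(t+1)\ne\mathbf{0}$. In particular, if $\bY(0)\ne0$, then $\bY(t)\ne0$ for every $t\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:X} and \eqref{eq:Y}, $\by_i(t+1)=\frac1N\sum_{k}\sgn\big(\by_i(t)^\top\by_k(t)\big)\,\by_k(t)$. Hence
\[
\by_i(t)^\top\by_i(t+1)=\frac1N\sum_{k=1}^N\big|\by_i(t)^\top\by_k(t)\big|\ \ge\ \frac1N\|\by_i(t)\|^2>0.\qedhere
\]
\end{proof}

\begin{remark}
The same inner product applies to the model of Liu et al.\ \cite[Eq.~(7)]{Liu}, where the absence of zero rows at all times is taken as a hypothesis. In that model $\by_i(t+1)=\sum_k G_{ik}\by_k(t)/\sum_k|G_{ik}|$, with $G_{ik}=\by_i(t)^\top\by_k(t)$. If $\by_i(t)\ne\mathbf{0}$, then $G_{ii}>0$, and so $\by_i(t)^\top\by_i(t+1)=\sum_kG_{ik}^2/\sum_k|G_{ik}|>0$. It is therefore enough to impose the hypothesis at $t=0$.
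\end{remark}

\section{Reaching an equilibrium in finitely many steps}\label{sec:finite}

The only other ingredient is the following fact about matrices with bounded entries.

\begin{lemma}[Extremal eigenvalue]\label{lem:rank}
If $\bM\in[-1,1]^{N\times N}$ has a real eigenvalue $\lambda\ge N$, then $\bM=\bp\bp^\top$ for some $\bp\in\{-1,1\}^N$.
\end{lemma}

\begin{proof}
Take a real eigenvector $\bp$ for $\lambda$, scaled so that $\bp^\top\bp=N$. Then
\[
\sum_{i,j}(M_{ij}-p_ip_j)^2=\sum_{i,j}M_{ij}^2-2\,\bp^\top\bM\bp+(\bp^\top\bp)^2\le N^2-2\lambda N+N^2\le0,
\]
so $\bM=\bp\bp^\top$. The $N$ numbers $p_i^2=M_{ii}$ are at most $1$ and add up to $N$, so they all equal $1$.
\end{proof}

We can now prove the theorem of De Pasquale and Valcher.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\bY(0)\ne0$. For the model \eqref{eq:X}--\eqref{eq:Y}, each of the following statements implies the other three:
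\begin{itemize}
\item[i)] $1\in\sigma\big(\frac1N\bX(t_0)\big)$ for some $t_0\ge1$;
\item[ii)] $\bY(t_0+1)=\bY(t_0)$ for some $t_0\ge0$;
\item[iii)] an equilibrium is reached in finite time;
\item[iv)] an equilibrium of the form $(\bp\bp^\top,\bp\ba^\top)$, with $\bp\in\{-1,1\}^N$ and $\ba\in\R^m\setminus\{\mathbf{0}\}$, is reached in finite time.
\end{itemize}
\end{theorem}

\begin{proof}
The implications iv) $\Rightarrow$ iii) $\Rightarrow$ ii) hold by definition.

ii) $\Rightarrow$ i). We have $\frac1N\bX(t_0+1)\bY(t_0)=\bY(t_0)$. By Lemma \ref{lem:persist}, $\bY(t_0)$ has a nonzero column, and this column is an eigenvector of $\frac1N\bX(t_0+1)$ for the eigenvalue $1$.

i) $\Rightarrow$ iv). By Lemma \ref{lem:rank}, $\bX(t_0)=\bp\bp^\top$ with $\bp\in\{-1,1\}^N$. Then \eqref{eq:Y} gives $\bY(t_0)=\bp\ba^\top$, where $\ba^\top:=\frac1N\bp^\top\bY(t_0-1)$, and $\ba\ne\mathbf{0}$ by Lemma \ref{lem:persist}. Since
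\[
\sgn\big(\bp\ba^\top\ba\,\bp^\top\big)=\bp\bp^\top
\qquad\text{and}\qquad
\frac1N\,\bp\bp^\top\bp\ba^\top=\bp\ba^\top,
\]
the pair $(\bX(t_0),\bY(t_0))=(\bp\bp^\top,\bp\ba^\top)$ is an equilibrium, and the trajectory stays there for all $t\ge t_0$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:strength}
In \cite{DV} the matrix $\bY(0)$ is assumed to have no zero rows and no zero columns. Our hypothesis is weaker, and it cannot be dropped, since for $\bY(0)=0$ conditions ii) and iii) hold while i) and iv) fail.

Condition i) is written in \cite{DV} with $t_0\ge0$. However, $\bX(0)$ is neither produced nor used by \eqref{eq:X}--\eqref{eq:Y}, and the proof given there goes through Proposition 12, which takes $t_0>0$. If one sets $\bX(0):=\sgn(\bY(0)\bY(0)^\top)$, then $\bX(0)=\bX(1)$, and Theorem \ref{thm:main} holds with $t_0\ge0$ in i) as well. An arbitrary $\bX(0)$ cannot be admitted in i), as Example \ref{ex:open} will show.
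\end{remark}

\section{Long term behavior of the other trajectories}\label{sec:long}

When no equilibrium is reached, the opinions tend to zero. This is proved in \cite[Proposition 16]{DV} by means of a generalized Lyapunov function. Lemma \ref{lem:rank} gives it directly, with an exponential rate.

\begin{proposition}[Exponential decay]\label{prop:decay}
There is a constant $\gamma\in[0,1)$, depending only on $N$, such that, whenever $\bY(0)\neq0$ and the conditions of Theorem \ref{thm:main} fail,
\[
\|\bY(t)\|\le\gamma^t\,\|\bY(0)\|,\qquad\forall\, t\ge1.
\]
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the finite set of symmetric matrices in $\{-1,0,1\}^{N\times N}$ that have nonnegative diagonal and do not have $N$ as an eigenvalue. Let $\bM\in\mathcal S$. By Lemma \ref{lem:rank}, an eigenvalue $\lambda\ge N$ would give $\bM=\bp\bp^\top$, which has the eigenvalue $N$. By the same lemma, an eigenvalue $\lambda\le-N$ would give $-\bM=\bp\bp^\top$, and hence a negative diagonal. All eigenvalues of $\bM$ are real, so $\gamma:=\max_{\bM\in\mathcal S}\rho(\bM)/N<1$.

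If i) fails, then $\bX(t+1)\in\mathcal S$ for every $t\ge0$. A symmetric matrix $\bM$ satisfies $\|\bM\mathbf{v}\|\le\rho(\bM)\|\mathbf{v}\|$ for every vector $\mathbf{v}$. Applying this to each column in \eqref{eq:Y} yields $\|\bY(t+1)\|\le\gamma\|\bY(t)\|$.
\end{proof}

The following variant of \cite[Example 11]{DV} shows that this behavior can occur for an open set of initial conditions.

\begin{example}\label{ex:open}
Let $N=3$, $m=2$ and
\[
\bZ_0=\begin{bmatrix}2&0\\-1&2\\-1&-2\end{bmatrix},\qquad
\bM=\sgn(\bZ_0\bZ_0^\top)=2I_3-\one_3\one_3^\top .
\]
Write $\bY(0)=\bZ+\one_3\bc^\top$ with $\one_3^\top\bZ=\mathbf{0}^\top$. If $\bY(0)$ is close enough to $\bZ_0$, then so are all the matrices $\mathbf{W}=\bZ+s\one_3\bc^\top$ with $|s|\le1$, and they all satisfy $\sgn(\mathbf{W}\mathbf{W}^\top)=\bM$. Since $\bM\bZ=2\bZ$ and $\bM\one_3=-\one_3$, induction gives
\[
\bX(t+1)=\bM,\qquad
\bY(t)=\Big(\frac23\Big)^t\Big(\bZ+\Big(-\frac12\Big)^t\one_3\bc^\top\Big),\qquad\forall\, t\ge0.
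\]
As $\sigma(\frac13\bM)=\{\frac23,-\frac13\}$, the conditions of Theorem \ref{thm:main} fail, and they do so even if one declares $\bX(0)=\one_3\one_3^\top$. Moreover, the initial conditions whose opinions tend to zero form a set of positive measure in this case. This corrects a statement in the concluding section of \cite{DV}, on which the main theorem does not depend.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have derived the main theorem of \cite{DV}, for every nonzero initial opinion matrix, from two short calculations. An inner product shows that the opinions cannot vanish in finite time. A sum of squares shows that an appraisal matrix with the eigenvalue $N$ is complete and structurally balanced. Every nonzero trajectory thus either stops at a balanced equilibrium after finitely many steps or tends to zero exponentially fast.

\end{document}
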